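# Trusting a Prior That Has Seen the Data: Limits and Certificates for Leak-Proof Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature scores from a large language model (LLM) can improve supervised learning, and cross-validation is used to guard against bad scores. This guard assumes that the scores are independent of the sample, although the sample may be part of the LLM's training corpus. We study validation when the scores may depend arbitrarily on all of the data. We first determine the exact trade-off between harm from memorized scores and gain from honest ones. It implies that a procedure as safe as the prior-free Bayes estimator gains nothing from any prior. Our main result shows that a prior can nevertheless be used safely to overcome a *computational* barrier. In high-dimensional linear regression, every vector with the same histogram and training error as the prior-free posterior mean is close to that posterior mean, however it was produced. This holds for every bounded coefficient distribution and every noise level, outside countably many sampling ratios. It gives a nearly linear-time procedure that matches the best known efficient prior-free method under every leak, and that beats every prior-free estimator under sufficiently informative honest scores. Relative to that efficient baseline, leak-proof improvement is possible exactly in the hard phase of the problem.

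## 1 Introduction

When features are numerous and labels are scarce, outside knowledge about the features is valuable. LLMs supply such knowledge cheaply in the form of relevance scores. LLM-Lasso [Zhang et al., 2025] turns these scores into penalties. Statsformer [Zhang et al., 2026] injects them into a library of learners and combines the learners by out-of-fold stacking. Its authors ask for a *floor*, meaning that a bad prior does no harm, and a *ceiling*, meaning that a good prior is exploited.

The proof of the Statsformer floor treats the scores as fixed before the validation folds are drawn. For an LLM this is a substantial assumption. Language models memorize public tabular datasets [Bordt et al., 2024], and they read the papers written about them. A gene may receive a high score because it was correlated with the outcome in the very cohort being analyzed. A user can seldom rule this out. We therefore ask what remains of the floor and the ceiling when no observation is known to be fresh.

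Existing safeguards do not address this question. Recent work treats priors and predictors of unknown quality [Skinner et al., 2026; Zhou, 2026], but inaccuracy differs from leakage: an inaccurate prior fails validation, whereas a leaked prior passes it. Adaptive data analysis permits dependence on the sample, but needs a bound on its amount [Dwork et al., 2015; Russo and Zou, 2016]. PAC verification permits a dishonest adviser, but gives the verifier private samples [Goldwasser et al., 2021].

We assume neither a bound on the leak nor a private sample. We use the prior to *find* an estimator that is defined without it, and then check the result by a test that is valid for all vectors simultaneously. Our contributions are the following.

- ***A certificate for the Bayes estimator.*** The posterior mean is identified by its histogram and its training error (Theorem 1). It can thus be verified with one sort and one matrix–vector product, even where computing it is believed to be intractable.
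- ***A floor under arbitrary leakage.*** We give an efficient procedure whose guarantee holds for every score vector at once (Theorem 2). On an open set of problems it also retains the full benefit of honest scores.
- ***The optimal trade-off.*** We characterize the best ceiling compatible with a given floor against memorization, in any Bayesian model with squared loss (Theorem 3). Together with Theorem 2, this determines when leak-proof improvement is possible (Corollary 1).

## 2 Preliminaries: Leaked Priors and High-Dimensional Regression

**The model.** We observe $\mathcal D=(X,y)$, where
$$
y=X\beta+\sigma\xi,\qquad X_{ij}\overset{\rm iid}{\sim}N(0,1/p),\qquad \xi\sim N(0,I_n),\qquad n/p\to\delta\in(0,\infty),
$$
and $\sigma>0$. Feature $j$ has an honest score $V_j$ in a finite set $\mathcal V$. The pairs $(\beta_j,V_j)$ are i.i.d. copies of $(B,W)$, and $(\beta,V)$, $X$, $\xi$ are independent. The law $P$ of $B$ is nondegenerate and supported in $[-1,1]$. We take $P$ and $\sigma$ as known. The law of $W$ given $B$ describes how the scores behave *if* they are honest; no safety guarantee relies on it.

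For $b\in\mathbb R^p$ write $|b|=\|b\|/\sqrt p$, so that $|b-\beta|^2$ is the excess prediction risk. Let $\operatorname{hist}(b)$ be the empirical law of the entries of $b$, and let $W_2$ be the quadratic Wasserstein distance. The prior-free posterior mean is $m=\mathbb E[\beta\mid\mathcal D]$. Here and below, *prior-free* means that the scores are not used.

**Leaks.** A procedure $M(\mathcal D,v)$ receives a vector $v\in\mathcal V^p$ of unknown origin. The vector is *honest* if $v=V$. It is a *memorization leak* if $v=g(\mathcal D)$ for some function $g$. An *arbitrary leak* may depend on $\beta$ and $V$ as well. Define
$$
\mathsf{Floor}(M)=\max_g\,\mathbb E|M(\mathcal D,g(\mathcal D))-\beta|^2,\qquad \mathsf{Ceil}(M)=\mathbb E|M(\mathcal D,V)-\beta|^2 .
$$
Both are risks, so smaller is better.

**Three reference risks.** Let $Z\sim N(0,1)$ be independent of $(B,W)$. Let $\mathrm{mmse}(u)$ be the Bayes risk for estimating $B$ from $B+\sqrt uZ$, and let $\mathrm{mmse}_V(u)$ be the Bayes risk when $W$ is also observed. Let $u_A$ and $u_V$ be the largest solutions of
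$$
\delta u=\sigma^2+\mathrm{mmse}(u)\qquad\text{and}\qquad \delta u=\sigma^2+\mathrm{mmse}_V(u), \tag{1}
$$
respectively. Define
$$
\Phi(u)=I(B;B+\sqrt uZ)+\frac\delta2\log u+\frac{\sigma^2}{2u},\qquad\text{so that}\qquad \Phi'(u)=\frac{\delta u-\sigma^2-\mathrm{mmse}(u)}{2u^2}. \tag{2}
$$
Call $\delta$ *regular* if $\Phi$ has a unique minimizer $u_B$. The function $\delta\mapsto\min\Phi$ is concave, and each minimizer gives a supergradient $\frac12\log u$. Hence all but countably many $\delta$ are regular. Set
$$
R_A=\delta u_A-\sigma^2,\qquad R_B=\delta u_B-\sigma^2,\qquad R_V=\delta u_V-\sigma^2 .
$$

The number $R_B$ is the limiting risk of $m$. The number $R_A\ge R_B$ is the risk of prior-free Bayes approximate message passing (AMP). It is optimal among first-order methods [Celentano et al., 2020] and conjectured to be optimal in polynomial time [Celentano and Montanari, 2022]. The number $R_V$ is the risk of AMP when it fully trusts honest scores. The *hard phase* is the set of problems with $R_B<R_A$. None of our theorems assumes a hardness conjecture.

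## 3 The Inject–Withdraw–Certify Framework

> **Algorithm 1 (Inject–Withdraw–Certify).**
> *Input:* data $\mathcal D$, scores $v$, radius $\rho\ge0$, tolerance $\gamma$, iteration counts $T<T'$.
> 1. **Fallback.** Compute $b_0$ by $T$ steps of prior-free Bayes AMP.
> 2. **Inject.** In a new run, take $T$ AMP steps that use $v$.
> 3. **Withdraw.** Continue without $v$ until step $T'$. This gives a candidate $b$ and an informed estimate $b_V$.
> 4. **Certify.** If $b$ fails the test (5), return $b_0$. Otherwise return the projection of $b_V$ onto $\{a:|a-b|\le\rho\}$.

### 3.1 Prior Injection and Withdrawal

Starting from $b^0=0$ and $r^{-1}=0$, AMP iterates
$$
r^t=y-Xb^t+\frac{d_{t-1}}{\delta}r^{t-1},\qquad z^t=b^t+\frac1\delta X^\top r^t,\qquad b^{t+1}_j=f_t(z^t_j,v_j,G_j), \tag{3}
$$
where the $G_j$ are independent standard normal variables. The constants $d_t$ come from the scalar *state evolution*. Let $B_0=0$ and $B_{t+1}=f_t(B+Z_t,W,G)$. Here $(Z_t)$ is centered Gaussian, is independent of $(B,W,G)$, and satisfies
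$$
\delta\operatorname{Cov}(Z_s,Z_t)=\sigma^2+\mathbb E(B_s-B)(B_t-B). \tag{4}
$$
Set $d_t=\mathbb E\,\partial_zf_t(B+Z_t,W,G)$ and $u_t=\operatorname{Var}Z_t$.

We use the denoisers
$$
\eta_V(z,w;u)=\mathbb E[B\mid B+\sqrt uZ=z,\,W=w],\qquad \eta(z)=\mathbb E[B\mid B+\sqrt{u_B}Z=z].
$$
For $t<T$ take $f_t=\eta_V(\cdot,\cdot\,;u_t)$. Under this choice $u_t$ decreases to $u_V$, so if $R_V<R_B$ then $u_T<u_B$ for large $T$. We then withdraw the scores by taking
$$
f_T(z,w,g)=\eta\big(z+\sqrt{u_B-u_T}\,g\big),\qquad f_t=\eta\quad(t>T).
$$
The candidate is $b=b^{T'}$. Finally, let $\alpha\in\mathbb R$ minimize $\bar u=\operatorname{Var}(\alpha Z_T+(1-\alpha)Z_{T'-1})$, and set
$$
b_V=\eta_V\big(\alpha z^T+(1-\alpha)z^{T'-1},\,v;\,\bar u\big).
$$
The fallback $b_0$ is the first stage of this scheme with $W$ replaced by a constant.

### 3.2 Prior Validation With a Certificate

Let $\nu$ be the law of $\eta(B+\sqrt{u_B}Z)$. A vector $b$ *passes at tolerance $\gamma$* if
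$$
W_2(\operatorname{hist}(b),\nu)\le\gamma\qquad\text{and}\qquad \frac1n\|y-Xb\|^2\le\frac{\sigma^4}{\sigma^2+R_B}+\gamma . \tag{5}
$$
The test uses neither the scores nor held-out data. Leaked scores invalidate state evolution, so we make no claim about the iterates in that case. Safety comes entirely from (5).

## 4 The Statistical Floor: Guarantees Under Leakage

We first record why another form of validation is needed. The following example is an instance of the selection bias described by Ambroise and McLachlan [2002].

**Proposition 1 (Out-of-Fold Stacking Fails Under Leakage).** *Let $x_i\sim N(0,I_p)$, $y_i=x_{i1}+\xi_i$ and $p=n^3$. Consider two learners: the prior-free Lasso, and ridge regression with a fixed penalty and the feature-scaled kernel $\sum_jv_j^2x_jx_j'/\|v\|^2$. Combine them by simplex-constrained stacking over a fixed number of equal folds, and refit. There is a memorization leak under which the excess risk of the stack tends to $1$ in probability, while that of the Lasso tends to $0$.*

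*Proof.* See Appendix B.6. ∎

The next theorem shows that no leak can deceive the test (5).

**Theorem 1 (Certificate for the Posterior Mean).** *Let $\delta$ be regular. For every $\varepsilon>0$ there is $\gamma>0$ such that, with probability tending to one,*

1. *$m$ passes at tolerance $\gamma$, and*
2. *every $b\in\mathbb R^p$ that passes at tolerance $\gamma$ satisfies $|b-m|\le\varepsilon$.*

*Proof.* See Appendices B.2 and B.3. ∎

In particular, $m$ is the essentially unique least-squares fit among the rearrangements of its own entries. No assumption of log-concavity, sparsity or small noise is made, and the posterior may have entropy proportional to $p$.

The proof shows that the excess training error of a rearrangement, divided by $2\sigma^2$, is the relative entropy needed to recenter the posterior there. A vector that passes is therefore the mean of a distribution close to the posterior in relative entropy. A hold-out argument, used only in the analysis, forces any such mean to align with $m$.

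**Theorem 2 (Leak-Proof Floor and Ceiling).** *Let $\delta$ be regular and suppose $R_V<R_B$. For every $\rho\ge0$ and $\varepsilon>0$ there are $\gamma,T,T'$, independent of $p$, for which the output $M$ of Algorithm 1 satisfies the following.*

*(a) Arbitrary leaks. With probability tending to one,*
$$
\max_{v\in\mathcal V^p}|M(\mathcal D,v)-\beta|^2\le\max\big\{R_A,\ (\sqrt{R_B}+\rho)^2\big\}+\varepsilon .
$$
*(b) Memorization leaks.* $\ \limsup\mathsf{Floor}(M)\le\max\{R_A,\ R_B+\rho^2\}+\varepsilon$.

*(c) Honest scores.* $\ \limsup\mathsf{Ceil}(M)\le R_V+\big(\sqrt{R_B-R_V}-\rho\big)_+^2+\varepsilon$.

*Proof.* See Appendix B.4. ∎

The cost is a bounded number of matrix–vector products and coordinatewise operations, plus one sort.

## 5 The Ceiling: What a Possibly Leaked Prior Is Worth

The converse holds at every sample size and places no restriction on computation.

**Theorem 3 (Optimal Floor–Ceiling Trade-off).** *Let $(\beta,\mathcal D,V)$ have any joint law with $\mathbb E|\beta|^2<\infty$ and $V$ finitely valued. Write $m_v=\mathbb E[\beta\mid\mathcal D,V=v]$, $R_0=\mathbb E|m-\beta|^2$ and $R_1=\mathbb E|m_V-\beta|^2$. Every procedure $M$ is weakly dominated, in both floor and ceiling, by one that projects $m_v$ onto a ball about $m$ whose radius depends only on $\mathcal D$. Moreover,*
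$$
\mathsf{Ceil}(M)\ge R_1+\Big(\sqrt{R_0-R_1}-\sqrt{\mathsf{Floor}(M)-R_0}\Big)_+^2 . \tag{6}
$$

*Proof.* See Appendix B.5. ∎

**Corollary 1 (When to Trust a Possibly Leaked Prior).** *Let $\delta$ be regular.*

*(i) Suppose $R_A=R_B$. Every sequence of procedures with $\limsup\mathsf{Floor}\le R_A$ has $\liminf\mathsf{Ceil}\ge R_A$, however informative the honest scores are.*

*(ii) Suppose $R_V<R_B<R_A$. For every $\varepsilon>0$, Algorithm 1 can be tuned to have risk at most $R_A+\varepsilon$ under arbitrary leaks and risk strictly below $R_B$ under honest scores. If $4R_B\le R_A$, the honest risk can be made at most $R_V+\varepsilon$.*

*(iii) Suppose $R_V<R_B$ and informed AMP is Bayes optimal, that is, $\mathbb E|m_V-\beta|^2\to R_V$. For every $F\ge R_A$, the best limiting ceiling among all procedures with limiting floor at most $F$ is*
$$
R_V+\Big(\sqrt{R_B-R_V}-\sqrt{F-R_B}\Big)_+^2 ,
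$$
*and Algorithm 1 attains this pair to any accuracy.*

*Proof.* Inequality (6) implies $\mathsf{Ceil}\ge R_0-2\sqrt{R_0(\mathsf{Floor}-R_0)}$, and $R_0\to R_B$. This gives (i). For (ii), apply Theorem 2 with $\rho=\sqrt{R_A}-\sqrt{R_B}$. For (iii), apply it with $\rho=\sqrt{F-R_B}$, let $\varepsilon\to0$ slowly, and compare with (6). ∎

Constant scores are a memorization leak. Under the conjectured optimality of AMP, no polynomial-time procedure therefore has a floor below $R_A$, and (iii) describes the whole polynomial-time frontier.

Sufficiently accurate scores always satisfy $R_V<R_B$. For discrete coefficients, case (ii) also occurs with arbitrarily weak scores.

**Proposition 2 (Every Informative Score Helps Somewhere).** *Suppose $P$ has finite support and $W$ is not independent of $B$. Put $\delta_0=\sup_u\mathrm{mmse}(u)/u$ and $\delta_V=\sup_u\mathrm{mmse}_V(u)/u$. Then $\delta_V<\delta_0$. Fix $\delta\in(\delta_V,\delta_0)$. For all small $\sigma$, $\delta$ is regular and $R_V<R_B$. As $\sigma\to0$, $R_B\to0$ while $R_A$ stays bounded away from zero.*

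*Proof.* See Appendix B.6. ∎

In this window, honest scores reduce the risk by an unbounded factor, and no leak raises it above the prior-free baseline.

## 6 Discussion and Conclusion

A prior can contribute information that the sample lacks, and it can help extract information that the sample already contains. Once the prior may have seen the sample, the first contribution must be paid for in worst-case risk, at the rate given by Theorem 3. The second can be verified, and so can be accepted from any source. Theorem 1 applies equally to a candidate produced by AMP, by a stack, or by an LLM agent with full access to the data.

The certificate is asymptotic, and is proved for linear regression with isotropic Gaussian features and known $P$ and $\sigma$. Classification, correlated features and unknown $P$ remain open. The exact frontier concerns memorization leaks. For leaks that also know $\beta$, we obtain the dichotomy in Corollary 1(i)–(ii), but not the whole curve.

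## Appendix A. Comparison to Prior Work

| Approach | Advice may depend on the whole sample? | Source of safety |
|---|---|---|
| Statsformer | No | Folds independent of the scores |
| Adaptive data analysis | To a bounded extent | Limited information leakage |
| PAC verification | No | Private samples |
| This paper | Arbitrarily | A uniform certificate in a specified model |

The closest results to Theorem 1 concern the Thouless–Anderson–Palmer (TAP) free energy. Celentano et al. [2023] show that in linear regression it has a *local* minimizer near the posterior mean, including in the hard phase. Validation against an adversary needs a global statement, since every other vector must be excluded. Fan et al. [2021] obtain a global statement for $\mathbb Z_2$ synchronization at large signal-to-noise ratio. Advani and Ganguli [2016] relate Bayes estimation to convex M-estimation for log-concave models, and Celentano and Montanari [2022] show that convex penalties fall short in general.

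Several ingredients are borrowed. The idea behind Lemma 3, that a free energy concentrates uniformly in its center once fluctuations are spread over many directions, is due to Subag [2018] and Chen et al. [2023]. We use a covariance constraint in place of their replicas, and permutation symmetry in place of a formula for the limit. Lemma 2 is a form of the decoupling principle [Guo and Verdú, 2005], proved here for completeness. The covariance iteration in Appendix B.4 follows Bolthausen [2014]. The projection in Theorem 3 is a limited translation rule in the tradition of Hodges and Lehmann [1952] and Efron and Morris [1971].

## Appendix B. Deferred Proofs

Limits of random quantities are in probability, and "w.h.p." means with probability tending to one. Constants $C$ depend only on $(P,\delta,\sigma)$. We write $\mu$ for the posterior law of $\beta$ given $\mathcal D$, and $\kappa=\mathbb EB^2-R_B$ for the second moment of $\nu$. In Appendices B.2–B.4, $\delta$ is regular.

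### B.1 Results Used

**Fact A** [Barbier et al., 2019; see also Reeves and Pfister, 2019, and Celentano and Montanari, 2022]. For all $\delta,\sigma>0$,
$$
\tfrac1p I(\beta;y\mid X)\to\min\Phi+\tfrac\delta2\big(\log(\delta/\sigma^2)-1\big).
$$
If $\delta$ is regular, then $\mathbb E|m-\beta|^2\to R_B$.

**Fact B** [Bayati and Montanari, 2011; Berthier et al., 2020]. Run (3) with $v=V$ and functions $f_t$ that are bounded and uniformly Lipschitz in $z$. For fixed $t$, the empirical law of $(\beta_j,V_j,G_j,z_j^0,\dots,z_j^t)$ converges in $W_2$ to the law of $(B,W,G,B+Z_0,\dots,B+Z_t)$. Also $\langle r^s,r^t\rangle/n\to\delta\operatorname{Cov}(Z_s,Z_t)$.

**Fact C** [Guo et al., 2011]. Let $Y=B+\sqrt uZ$. The derivative of $\mathbb E[B\mid Y=z]$ is $\operatorname{Var}(B\mid Y=z)/u$, and $\mathrm{mmse}'(u)=\mathbb E[\operatorname{Var}(B\mid Y)^2]/u^2$. Moreover $\mathrm{mmse}_V(u)<\mathrm{mmse}(u)$ unless $B$ and $W$ are independent.

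We note two consequences. First, minimizers of $\Phi$ solve the first equation in (1), so they stay in a compact subset of $(0,\infty)$ when $\delta$ varies slightly. Uniqueness at $\delta$ then gives
$$
R_B(\delta')\to R_B(\delta)\quad\text{as }\delta'\to\delta\text{ through regular values}. \tag{7}
$$

Second, let $\mathcal F=-\log\int e^{-\|y-X\theta\|^2/2\sigma^2}\,dP^{\otimes p}(\theta)\ge0$. Every probability measure $q$ satisfies the Gibbs identity
$$
\mathrm{KL}(q\,\|\,P^{\otimes p})+\frac{\mathbb E_q\|y-X\theta\|^2}{2\sigma^2}=\mathcal F+\mathrm{KL}(q\,\|\,\mu). \tag{8}
$$
Thus $\sqrt{\mathcal F}$ is the infimum over $q$ of the square root of the left side. Since $y-X\theta=X(\beta-\theta)+\sigma\xi$, it is $C$-Lipschitz in the standard Gaussian array $(\sqrt pX,\xi)$, and $\operatorname{Var}(\sqrt{\mathcal F}\mid\beta)\le C$. Likewise $\mathbb E[\sqrt{\mathcal F}\mid\beta]$ is a symmetric $C$-Lipschitz function of $\beta$, whose histogram converges in $W_2$. Hence $\operatorname{Var}\sqrt{\mathcal F/p}\to0$. Writing $\varphi_\sigma$ for the density of $y$ given $X$, Fact A now yields
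$$
-\tfrac1p\log\varphi_\sigma(y)\to h(\sigma):=\min\Phi+\tfrac\delta2\log(2\pi\delta). \tag{9}
$$

### B.2 The Posterior Mean Passes the Test

**Lemma 1 (No Dominant Posterior Direction).** *We have $\mathbb E\|\operatorname{Cov}(\mu)\|_{\rm op}/p\to0$. Consequently, if $w$ is a function of $\mathcal D$ with $|w|=O_P(1)$, then $\langle w,\beta-m\rangle/p\to0$.*

*Proof.* Let $e$ be a unit top eigenvector of $\operatorname{Cov}(\mu)$. Choose $t>0$ with $\delta+t$ regular, and draw $k=\lfloor tp\rfloor$ additional observations. Given $(\mathcal D,\beta)$, the statistic
$$
a=\frac pk\sum_{i=n+1}^{n+k}(y_i-x_i^\top m)\,x_i^\top e
$$
has mean $\langle\beta-m,e\rangle$ and variance at most $Cp/k$. Therefore
$$
\mathbb E\|m+ae-\beta\|^2\le\mathbb E\|m-\beta\|^2-\mathbb E\|\operatorname{Cov}(\mu)\|_{\rm op}+Cp/k .
$$
The left side is at least the Bayes risk with $n+k$ observations. By Fact A,
$$
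\limsup\mathbb E\|\operatorname{Cov}(\mu)\|_{\rm op}/p\le R_B(\delta)-R_B(\delta+t).
$$
Let $t\to0$ and use (7). The second claim follows because the conditional second moment of $\langle w,\beta-m\rangle/p$ is at most $|w|^2\|\operatorname{Cov}(\mu)\|_{\rm op}/p$. ∎

**Lemma 2 (Statistics of the Posterior Mean).** *We have $\|y-Xm\|^2/n\to\sigma^4/(\sigma^2+R_B)$. The empirical law of $(\beta_j,m_j)$ converges in $W_2$ to the law of $(B,\eta(B+\sqrt{u_B}Z))$.*

*Proof. Step 1: the residual.* Let $r=y-Xm$ and $g(s)=p^{-1}\log\varphi_\sigma(X\beta+s\xi)$. Differentiating gives
$$
g'(\sigma)=-\frac{\langle r,\xi\rangle}{p\sigma^2},\qquad g''\ge-\frac{\|\xi\|^2}{p\sigma^2}.
$$
Under noise level $s$, the ratio $\varphi_\sigma/\varphi_s$ has mean one. Markov's inequality and (9) give $g(s)\le-h(s)+o_P(1)$, with equality at $s=\sigma$. Hence, for fixed small $t>0$,
$$
\pm t\,g'(\sigma)\le h(\sigma)-h(\sigma\pm t)+Ct^2+o_P(1).
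$$
Since the minimizer of $\Phi$ is unique, $h$ is differentiable at $\sigma$ with $h'(\sigma)=\sigma/u_B$. Dividing by $t$ and letting $t\to0$ gives $g'(\sigma)\to-\sigma/u_B$. Also
$$
\|r\|^2-\langle r,\sigma\xi\rangle=\langle X^\top r,\beta-m\rangle=o_P(p)
$$
by Lemma 1. Thus
$$
\langle r,\sigma\xi\rangle/p\to\sigma^4/u_B,\qquad \|r\|^2/p\to\sigma^4/u_B. \tag{10}
$$
This proves the first claim, since $\delta u_B=\sigma^2+R_B$.

*Step 2: two coordinates.* Let $J=\{1,2\}$ and $w=X_J\beta_J+\sigma\xi$, so that $y=X_{-J}\beta_{-J}+w$. Given $\beta$, the vector $w$ is independent of $X_{-J}$ and has law $N(0,\sigma_J^2I)$, where $\sigma_J^2=\sigma^2+\|\beta_J\|^2/p$.

Consider the reduced model with design $X_{-J}$ and noise variance $\sigma^2(p-2)/p$. After rescaling by $\sqrt{p/(p-2)}$, it is exactly our model with $p-2$ features. Let $\tilde r$ be the residual of its posterior mean, evaluated at the actual $(X_{-J},y)$. The actual and reduced noise variances differ by $O(1/p)$, so the two laws of $(\beta,X_{-J},w)$ have relative entropy $O(n/p^2)\to0$. Hence (10) transfers: both $\langle\tilde r,w\rangle/p$ and $\|\tilde r\|^2/p$ tend to $\sigma^4/u_B$.

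Given $(\beta,X_{-J},w)$, the rows of $X_J$ are independent Gaussians. Row $i$ has mean $w_i\beta_J/(p\sigma_J^2)$ and covariance $p^{-1}(I_2+O(1/p))$. The statistic
$$
S=(u_B/\sigma^2)\,X_J^\top\tilde r
$$
is therefore conditionally Gaussian, with mean $\beta_J+o_P(1)$ and covariance $u_BI_2+o_P(1)$.

For $j\in J$ it follows that $\mathbb E(\eta(S_j)-\beta_j)^2\to R_B$. By exchangeability and Fact A, $\mathbb E(m_j-\beta_j)^2$ has the same limit. Since $S$ is a function of $\mathcal D$, orthogonality gives $\mathbb E(\eta(S_j)-m_j)^2\to0$. So $(\beta_1,m_1)$ and $(\beta_2,m_2)$ converge jointly to independent copies of the stated law. By exchangeability, empirical averages of continuous functions have the required limiting mean and vanishing variance. All entries are bounded, so the convergence holds in $W_2$. ∎

Lemma 2 proves part 1 of Theorem 1 for every $\gamma>0$. It also gives $|m|^2\to\kappa$, $\langle\beta,m\rangle/p\to\kappa$ and $|m-\beta|^2\to R_B$. By Lemma 1, every prior-free estimator $a\in[-1,1]^p$ then satisfies
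$$
|a-m|^2=|a-\beta|^2-R_B+o_P(1). \tag{11}
$$

### B.3 Proof of Theorem 1: Every Passing Vector Is Close to the Posterior Mean

For $s\in(0,1)$ and $a\in[-1,1]^p$, let $\mathcal Q_s(a)$ be the set of probability measures $q$ on $[-1,1]^p$ such that
$$
\mathbb E_q(\theta-a)(\theta-a)^\top\preceq s^2p\,I .
$$
Each such measure satisfies $|\mathbb E_q\theta-a|\le s$. Define the cost of recentering the posterior at $a$ by
$$
D_s(a)=\inf_{q\in\mathcal Q_s(a)}\mathrm{KL}(q\,\|\,\mu).
$$
Let $\mathcal G=\big(\frac s2\mathbb Z\cap[-1,1]\big)^p$, which has at most $(5/s)^p$ points. Let $\bar m\in\mathcal G$ be $m$ rounded toward zero.

**Lemma 3 (Training Error Measures Relative Entropy).** *For every sufficiently small fixed $s$, w.h.p. all permutation matrices $\Pi$ satisfy*
$$
\left|D_s(\Pi\bar m)-\frac{\|y-X\Pi\bar m\|^2-\|y-X\bar m\|^2}{2\sigma^2}\right|\le C\sqrt s\,p .
$$

*Proof.* Define
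$$
\Gamma(a)=\inf_{q\in\mathcal Q_s(a)}\left\{\mathrm{KL}(q\,\|\,P^{\otimes p})+\frac{\mathbb E_q\|X(\theta-a)\|^2}{2\sigma^2}\right\}.
$$
This depends on the data only through $X$. Whether it is finite depends neither on $X$ nor on the order of the entries of $a$.

*Step 1: $\Gamma$ is nearly invariant under all permutations.* For $q\in\mathcal Q_s(a)$, the map $X\mapsto(\mathbb E_q\|X(\theta-a)\|^2)^{1/2}$ is a seminorm bounded by $s\sqrt p\,\|X\|_F$. The map $x\mapsto\sqrt{c+x^2}$ is $1$-Lipschitz for $c\ge0$, and infima preserve Lipschitz constants. So, when finite, $\sqrt{\Gamma(a)}$ is an $s/(\sqrt2\sigma)$-Lipschitz function of the standard Gaussian matrix $\sqrt pX$. Gaussian concentration gives
$$
\mathbb P\Big(\big|\sqrt{\Gamma(a)}-\mathbb E\sqrt{\Gamma(a)}\big|>\sqrt{sp}\Big)\le2e^{-\sigma^2p/s}.
$$
For small $s$ we have $\sigma^2/s>\log(5/s)$, so a union bound over $\mathcal G$ applies. The expectation is invariant under permutations of $a$, because the columns of $X$ are exchangeable. Thus, w.h.p.,
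$$
\big|\sqrt{\Gamma(\Pi a)}-\sqrt{\Gamma(a)}\big|\le2\sqrt{sp}\quad\text{for all }\Pi\text{ and all }a\in\mathcal G\text{ with }\Gamma(a)<\infty. \tag{12}
$$
Because (12) is uniform, it may be applied to the data-dependent point $\bar m$.

*Step 2: relating $\Gamma$ to $D_s$.* W.h.p. $\|X\|_{\rm op}\le C$ and $\|y\|\le C\sqrt p$, and hence $\mathcal F\le Cp$. For $q\in\mathcal Q_s(a)$,
$$
\mathbb E_q\|y-X\theta\|^2=\|y-Xa\|^2+\mathbb E_q\|X(\theta-a)\|^2-2\langle y-Xa,\,X(\mathbb E_q\theta-a)\rangle .
$$
The last term has magnitude at most $Csp$. Substituting in (8) and taking infima gives, uniformly over $a$ with $\Gamma(a)<\infty$,
$$
D_s(a)=\Gamma(a)+\frac{\|y-Xa\|^2}{2\sigma^2}-\mathcal F+O(sp). \tag{13}
$$

*Step 3: anchoring at $\bar m$.* We have $|\bar m-m|\le s/2$, and w.h.p. $\|\operatorname{Cov}(\mu)\|_{\rm op}\le s^2p/2$ by Lemma 1. Hence $\mu\in\mathcal Q_s(\bar m)$. So $D_s(\bar m)=0$, and $\Gamma(\bar m)\le Cp$ by (8). Now (12) gives $|\Gamma(\Pi\bar m)-\Gamma(\bar m)|\le C\sqrt s\,p$. Subtracting (13) at $\bar m$ from (13) at $\Pi\bar m$ proves the lemma. ∎

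**Lemma 4 (Misalignment Is Exponentially Unlikely).** *For every $\zeta>0$ there is $c>0$ such that, w.h.p., the set*
$$
E=\{\theta\in[-1,1]^p:\langle\theta,m\rangle/p<\kappa-\zeta\}
$$
*satisfies $\mu(E)\le e^{-cp}$.*

*Proof.* By (7), choose $t>0$ with $\delta-t$ regular and $R_B(\delta-t)-R_B(\delta)<(\zeta/4)^2$. Let $m_-$ be the posterior mean computed without the last $k=\lfloor tp\rfloor$ observations. Lemma 2 at $\delta-t$, together with (11), shows that w.h.p. $|m_--m|\le\zeta/4$.

Let $a=k^{-1}\sum_{i>n-k}y_i\,x_i^\top m_-$. Condition on $\beta$ and the first $n-k$ observations. The summands are then i.i.d. products of two Gaussians of bounded variance, with mean $\langle\beta,m_-\rangle/p$. Bernstein's inequality gives $a-\langle\beta,m_-\rangle/p\to0$ and, for some $c>0$ and large $p$,
$$
\mathbb P\big(|a-\langle\beta,m_-\rangle/p|>\zeta/4\big)\le e^{-2cp}.
$$
Both $a$ and $m_-$ are functions of $\mathcal D$. The left side therefore equals $\mathbb E\mu(E')$, where $E'=\{\theta:|a-\langle\theta,m_-\rangle/p|>\zeta/4\}$. By Markov's inequality, w.h.p. $\mu(E')\le e^{-cp}$.

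Finally, every $\theta\in[-1,1]^p\setminus E'$ satisfies
$$
\frac{\langle\theta,m\rangle}p\ge a-\frac\zeta2\ge\frac{\langle\beta,m\rangle}p-\frac{3\zeta}4-o_P(1)=\kappa-\frac{3\zeta}4-o_P(1).
$$
Thus w.h.p. $E\subseteq E'$. ∎

*Proof of Theorem 1, part 2.* Apply Lemma 4 with $\zeta=\varepsilon^2/4$ to obtain $c$. We will choose $\gamma=s$ small in terms of $c$ and $\varepsilon$. Work on the event that the conclusions of Lemmas 3 and 4 hold, that $\|X\|_{\rm op}\le C$ and $\|y\|\le C\sqrt p$, and that $W_2(\operatorname{hist}(m),\nu)\le s$. Require also that the training error of $m$ and $|m|^2$ are within $s$ of their limits. This event has probability tending to one and does not depend on $b$.

Let $b$ pass. Then $W_2(\operatorname{hist}(b),\operatorname{hist}(m))\le2s$, so some permutation satisfies $|b-\Pi m|\le2s$, and hence $|b-\Pi\bar m|\le3s$. The training-error condition gives
$$
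\|y-X\Pi\bar m\|^2-\|y-X\bar m\|^2\le Csp .
$$
By Lemma 3 there is a measure $q$ with
$$
\mathrm{KL}(q\,\|\,\mu)\le C\sqrt s\,p,\qquad |\mathbb E_q\theta-b|\le4s .
$$
The data-processing inequality gives
$$
q(E)\le\frac{\mathrm{KL}(q\,\|\,\mu)+\log2}{cp}\le\frac{C\sqrt s}{c}
$$
for large $p$. Since $|\langle\theta,m\rangle|\le p$ on the cube, $\langle b,m\rangle/p\ge\kappa-\zeta-2q(E)-4s$. The histogram condition gives $|b|\le\sqrt\kappa+s$, and $|m|^2\le\kappa+s$. Therefore
$$
|b-m|^2\le2\zeta+C\sqrt s/c+Cs ,
$$
which is at most $\varepsilon^2$ for small $s$. ∎

### B.4 Proof of Theorem 2

Fix a small $\varepsilon_1>0$, and take $\gamma$ from Theorem 1 with accuracy $\varepsilon_1$. Choose $T$ so large that $u_T<u_B$, that $\mathrm{mmse}_V(u_T)\le R_V+\varepsilon_1$, and that the limiting loss of $b_0$ is at most $R_A+\varepsilon_1$. All outputs lie in $[-1,1]^p$, so bounds in probability imply the corresponding bounds in expectation.

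*Parts (a) and (b).* On the event of Theorem 1, for every $v$, either $M=b_0$ or $|M-m|\le\rho+\varepsilon_1$. Since $|m-\beta|^2\to R_B$, the triangle inequality gives (a).

Under a memorization leak, $M$ depends only on $\mathcal D$ and independent randomness. Hence
$$
\mathbb E|M-\beta|^2=\mathbb E|m-\beta|^2+\mathbb E|M-m|^2 .
$$
By (11), uniformly in $v$,
$$
|M-m|^2\le\max\{R_A-R_B+\varepsilon_1,\ (\rho+\varepsilon_1)^2\}+o_P(1).
$$
This gives (b).

*Part (c), Step 1: the honest candidate passes.* The noise added in $f_T$ brings the total variance to $u_B$. Thus $B_t$ has law $\nu$ and $u_t=u_B$ for all $t>T$. By Fact B the histogram condition holds w.h.p.

For $t>T$ let $c_t=\operatorname{Cov}(Z_t,Z_{t+1})$. By (4), $c_{t+1}=\Psi(c_t)$, where
$$
\Psi(c)=\frac{\sigma^2+\mathbb E\,(\eta(B+Z')-B)(\eta(B+Z'')-B)}{\delta}
$$
and $(Z',Z'')$ is centered Gaussian with variances $u_B$ and covariance $c$. We have $\Psi(u_B)=u_B$. Gaussian integration by parts, Cauchy–Schwarz and Fact C give
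$$
0\le\Psi'(c)=\frac{\mathbb E\,\eta'(B+Z')\eta'(B+Z'')}\delta\le\frac{\mathrm{mmse}'(u_B)}\delta\le1 .
$$
The last inequality is $\Phi''(u_B)\ge0$, by (2). The function $\eta$ is bounded and nonconstant, so $\eta'$ is nonconstant, and Cauchy–Schwarz is strict for $|c|<u_B$. Hence $c<\Psi(c)\le u_B$ on $[-u_B,u_B)$, and $c_t\to u_B$.

For $t\ge T$, Fact C gives $d_t=d:=R_B/u_B$, so $1-d/\delta=\sigma^2/(\delta u_B)$. By (3), $y-Xb^t=r^t-(d/\delta)r^{t-1}$. For $t\ge T+2$, Fact B therefore yields
$$
\frac1n\|y-Xb^t\|^2\to\delta u_B\Big(1-\frac d\delta\Big)^2+2d(u_B-c_{t-1})=\frac{\sigma^4}{\sigma^2+R_B}+2d(u_B-c_{t-1}).
$$
For large $T'$, the candidate $b$ passes w.h.p.

*Step 2: the risk after projection.* Let $\bar Z=\alpha Z_T+(1-\alpha)Z_{T'-1}$. By (4) and the choice of $\alpha$, we have $\sigma^2/\delta\le\bar u\le u_T$, and $Z_{T'-1}-\bar Z$ is independent of $\bar Z$. So $\eta_V(B+\bar Z,W;\bar u)$ is the conditional mean of $B$ given $(B+\bar Z,\,B+Z_{T'-1},\,W)$. Put $R'=\mathrm{mmse}_V(\bar u)\le R_V+\varepsilon_1$. Orthogonality and Fact B give
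$$
|b_V-\beta|^2\to R',\qquad \langle b_V-\beta,\,b_V-b\rangle/p\to0,\qquad |b_V-b|^2\to R_B-R' .
$$
The output lies on the segment from $b$ to $b_V$, so
$$
|M-\beta|^2\to R'+\big(\sqrt{R_B-R'}-\rho\big)_+^2 .
$$
The right side is continuous and nondecreasing in $R'\in[0,R_B]$. Taking $\varepsilon_1$ small proves (c). ∎

### B.5 Proof of Theorem 3

Averaging over internal randomness increases neither risk, so assume that $M$ is deterministic. Let $\rho(\mathcal D)=\max_v|M(\mathcal D,v)-m|$. A memorization leak can select a maximizer. Orthogonality of conditional expectations therefore gives
$$
\mathsf{Floor}(M)=R_0+\mathbb E\rho^2,\qquad \mathsf{Ceil}(M)=R_1+\mathbb E|M(\mathcal D,V)-m_V|^2 .
$$
Replace $M(\mathcal D,v)$ by the point nearest to $m_v$ in the ball of radius $\rho(\mathcal D)$ about $m$. This increases neither expression, which proves the domination claim. Finally, $\mathbb E|m_V-m|^2=R_0-R_1$, so Minkowski's inequality gives
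$$
\big(\mathbb E|M(\mathcal D,V)-m_V|^2\big)^{1/2}\ge\sqrt{R_0-R_1}-(\mathbb E\rho^2)^{1/2}.
$$
This is (6). ∎

### B.6 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Put $\hat y=y/\|y\|$ and $z_j=\langle X_j,\hat y\rangle$ for $j\ge2$. These are independent standard normals. Let $v$ be the indicator of the set $S$ of the $k=n^2$ largest. Then $a=\|z_S\|^2/k$ is of order $\log n$ w.h.p. Moreover $X_S=\hat yz_S^\top+(I-\hat y\hat y^\top)G$, where $G$ is standard Gaussian and independent of $(y,z)$. The kernel matrix is therefore
$$
K=X_SX_S^\top/k=I+(a-1)\hat y\hat y^\top+\Delta,\qquad \|\Delta\|_{\rm op}=O_P\big(\sqrt{\log n/n}\big).
$$
For a fold $H$ with complement $J$ and ridge penalty $\lambda\ge0$, the out-of-fold prediction is
$$
K_{HJ}(K_{JJ}+\lambda I)^{-1}y_J=\frac{(a-1)\|\hat y_J\|^2}{1+\lambda+(a-1)\|\hat y_J\|^2}\,y_H+O_P\big(a\|\Delta\|_{\rm op}\|y\|\big).
$$
So the out-of-fold residual $e_1$ of ridge has norm $o_P(\sqrt n)$.

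The Lasso with the usual penalty of order $\sqrt{\log p/n}$ is consistent here, and its out-of-fold residual satisfies $\|e_0\|^2/n\to1$. The stacking weights satisfy $\|\pi_0e_0+\pi_1e_1\|\le\|e_1\|$, so $\pi_0\le2\|e_1\|/\|e_0\|\to0$. The refitted ridge coefficient $X_S^\top(K+\lambda I)^{-1}y/k$ has squared norm $O_P(n/k)\to0$. The stack thus converges to the zero predictor, whose excess risk is $1$. ∎

*Proof of Proposition 2.* Rounding to the nearest atom shows that $\mathrm{mmse}(u)$ is exponentially small in $1/u$ as $u\to0$. Both ratios in the statement are continuous and vanish at $0$ and $\infty$, so their suprema are attained. Fact C then gives $\delta_V<\delta_0$.

Since $\delta<\delta_0$, some $u^\circ$ has $\mathrm{mmse}(u^\circ)>\delta u^\circ$. Hence $u_A>u^\circ$ and $R_A\ge\mathrm{mmse}(u^\circ)$ for every $\sigma$.

Since $\delta>\delta_V$, equation (1) gives $u_V\le\sigma^2/(\delta-\delta_V)$. The mutual information in (2) lies between $0$ and the entropy of $P$. Comparing with $\Phi(\sigma^2/\delta)$ shows that every minimizer of $\Phi$ is also $O(\sigma^2)$. Choose $L$, independent of $\sigma$, so that all these points lie in $(0,L\sigma^2]$.

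By Fact C, $\mathrm{mmse}'(u)\le\mathrm{mmse}(u)/u^2\to0$ as $u\to0$. For small $\sigma$, the function $\delta u-\sigma^2-\mathrm{mmse}(u)$ is therefore strictly increasing on $(0,L\sigma^2]$. It has only one zero there, so $\delta$ is regular and $R_B\to0$. Its value at $u_V$ is $\mathrm{mmse}_V(u_V)-\mathrm{mmse}(u_V)<0$. Thus $u_V<u_B$, that is, $R_V<R_B$. ∎
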